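\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,booktabs,cite}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\T}{\mathsf{T}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks[4]

\title{A Sharp $\pi/2$ Overhead for Narrow-Swath Earth Observation from Circular Orbit Shells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On-board computing removes the raw-data downlink from the response time of an Earth observation network. It does not remove the wait until a satellite passes over the event. The polar Walker Star constellation bounds this revisit time, but its swaths crowd together at the poles, so it sweeps $\pi/2$ times the area it has to observe. We prove that this overhead cannot be avoided. We consider circular orbits around a rotating spherical Earth, at a fixed finite set of altitudes with periods under half a day. The footprints shrink while the revisit time stays bounded below. In this limit, every constellation needs at least $\pi/2-o(1)$ times the sweep rate predicted by area counting, whatever its inclinations, nodes and phases. The constant is sharp: the Walker Star with $N$ planes attains it at a revisit time tending to $1/N$ of half a day. At these revisit times it uses asymptotically the fewest satellites among all constellations with the same altitude and footprint and with inclinations up to $90^\circ$. In low Earth orbit, retrograde planes can save at most about $6\%$. Constellations whose orbits spread out with a limiting density have overhead at least $2-o(1)$. The proof combines a local form of Bang's plank argument with a projection argument of Besicovitch type.
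\end{abstract}

\begin{IEEEkeywords}
Space computing power networks, constellation design, revisit time, Walker Star, plank problem.
\end{IEEEkeywords}

\section{Introduction}
Space Computing Power Networks (Space-CPN) analyze remote sensing images on the satellites that take them. Yang \emph{et al.}~\cite{yang} motivate this architecture by the response time of applications such as disaster warning. They train spiking neural networks on board, aggregate them across orbit planes with RelaySum~\cite{relaysum}, and test the scheme on Walker Star and Walker Delta constellations. The constellation is an input to their design. Yet even with instantaneous processing, an event goes unnoticed until some satellite passes over it. The worst such wait, the \emph{revisit time}, is set by the constellation, and so is the inter-plane graph on which learning runs. This paper asks which constellation meets a given revisit time with the fewest satellites.

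Area counting gives a first bound: during one revisit time, the swaths must add up to the area of the Earth. The polar Walker Star exceeds this bound by a factor $\pi/2$, because swaths that just touch at the equator overlap more and more toward the poles. The loss looks avoidable. By mixing inclinations one can spread the sweeping almost uniformly over the globe, which suggests a saving of up to $1-2/\pi\approx36\%$. To collect it, swaths of different directions would have to fit together with little overlap. A large constellation has thousands of free phases with which to attempt this, and counting arguments cannot rule it out.

Earlier work falls into two groups. The first comes from astrodynamics, where structured families have been designed for continuous coverage~\cite{luders,beste,walker} and for revisit~\cite{hanson,razoumny}. These works optimize within a family, analytically or by search. We know of no lower bound beyond counting for unrestricted constellations over a rotating Earth. The second comes from discrete geometry. Fejes T\'oth~\cite{fejes} conjectured that equal zones around great circles that cover the sphere have total width at least $\pi$. Jiang and Polyanskii~\cite{jiang} proved this, also for unequal zones, and polynomial proofs for equal zones followed~\cite{ortega,zhao}. Their theorem gives the overhead $\pi/2$ for a planet that does not rotate and a revisit time of one orbit. Its proofs rely on complete great circles. Real ground tracks are not great circles, and a revisit window may hold a fraction of an orbit or many orbits.

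We therefore give a local proof, in three steps. First, at almost every ground point, either the swaths of one direction are dense enough to cover alone, or the swaths overlap at least twice on average. Second, a dominant direction can only come from a smooth one-parameter family of ground tracks. Third, neighboring tracks in such a family cross twice per orbit, so their mean spacing is $2/\pi$ of their largest spacing. The first step combines Bang's sign-flipping argument~\cite{bang} with the radial isotropic position of Tyler and Forster~\cite{tyler,forster}. The second adapts the proof of Besicovitch's projection theorem~\cite{besicovitch,mattila}. See~\cite{hovila} for that theorem along geodesic flows and~\cite{tasso} for related rectifiability criteria for measures.

Our results concern circular orbits at a fixed finite set of altitudes, with periods under half a day, in the limit of small footprints:
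\begin{itemize}
\item Every constellation has overhead at least $\pi/2-o(1)$. This holds for any fixed open target region, uniformly over revisit times bounded below (Theorem~\ref{thm:main}).
\item The Walker Star with $N$ planes attains this constant on the whole globe, at a revisit time tending to $1/N$ of half a day (Theorem~\ref{thm:star}). At these revisit times it asymptotically minimizes the number of satellites of a given altitude and footprint, if inclinations are at most $90^\circ$ (Corollary~\ref{cor:count}).
\item At a fixed revisit time, constellations whose orbits have a limiting density have overhead at least $2-o(1)$ (Corollary~\ref{cor:diffuse}). Spreading the orbits evenly thus costs more than the polar overlap it removes.
\end{itemize}
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:design} analyzes the Walker Star. Section~\ref{sec:theory} establishes the lower bound. Section~\ref{sec:opt} draws the consequences for fleet size and routing, Section~\ref{sec:num} evaluates the bounds, and Section~\ref{sec:conc} lists what remains open.

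\section{System Model}
\label{sec:model}
We first describe the motion of a satellite as seen from the ground, and then define the cost of a constellation.

\subsection{LEO Constellation}
The Earth is the unit sphere $\Sp$, rotating about the axis $\bm{k}$ at rate $\varpi>0$. As in~\cite{yang}, the orbits are circular, with arbitrary inclinations. Each altitude determines an orbital rate $\omega$.

\noindent\textbf{Assumption 1} (Orbit Shells): The orbital rates lie in a fixed finite set $\Omega$, and $\omega>2\varpi$ for all $\omega\in\Omega$.

This assumption is in force throughout. In low Earth orbit (LEO), $\omega\approx15\varpi$.

In the inertial frame, the point below a satellite is $\bm{p}_0\cos\omega t+\bm{u}_0\sin\omega t$, with $\bm{p}_0,\bm{u}_0$ orthonormal. We mostly work in the Earth-fixed frame. There the \emph{state} $g=(\bm{p},\bm{w})$ consists of the ground position and the ground velocity. States form the compact three-dimensional manifold
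\begin{equation}
\Sigma=\{(\bm{p},\bm{w}):\bm{p}\in\Sp,\ \bm{w}\perp\bm{p},\ |\bm{w}+\varpi\bm{k}\times\bm{p}|\in\Omega\}.
\end{equation}
The motion is a smooth flow $\Phi_t$ on $\Sigma$. We write $\Pi_t g$ for the position and $w_t(g)$ for the ground speed of $\Phi_tg$. The curve $t\mapsto\Pi_tg$ is the \emph{track} of $g$.

At latitude $\phi$, a satellite of inclination $\iota$ has squared ground speed $\omega^2-2\omega\varpi\cos\iota+\varpi^2\cos^2\phi$. Hence
\begin{equation}
\label{eq:speed}
\omega-\varpi\le w_t(g)\le v(g):=\sqrt{\omega^2-2\omega\varpi\cos\iota+\varpi^2}.
\end{equation}
The peak speed $v$ is invariant under the flow. For a polar orbit it equals $v_\perp:=\sqrt{\omega^2+\varpi^2}$.

\subsection{Revisit Time and Overhead}
A \emph{constellation} is a finite list of initial states $g_a\in\Sigma$ with footprint radii $\eta_a>0$. At time $t$, satellite $a$ observes the points within spherical distance $\eta_a$ of $\Pi_tg_a$. No symmetry is imposed. Let $\Reg\subset\Sp$ be a nonempty open region, of area $|\Reg|$.

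\begin{definition}
(Revisit Time). A constellation \emph{revisits $\Reg$ within $\tau$} if each point of $\Reg$ is observed at least once in every window $[t,t+\tau]$, $t\ge0$. Its \emph{overhead} is then
\begin{equation}
\Gamma=\frac{\tau}{|\Reg|}\sum_a2\eta_av(g_a).
\end{equation}
\end{definition}

The sum is the total peak rate at which area is swept. For small footprints, area counting gives $\Gamma\ge1-o(1)$. Weighting the area cannot improve much on this. Indeed, a uniformly random state in one shell has a uniform ground position and a speed within $\varpi$ of $\omega$.

\section{Constellation Design}
\label{sec:design}
The Walker Star has $N$ polar planes with nodes at longitudes $i\pi/N$, $0\le i<N$, and $K$ evenly spaced satellites in each plane. The Earth carries every ground point through one of the planes at intervals
\begin{equation}
\tau_N=\frac{\pi}{N\varpi},
\end{equation}
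which is $1/N$ of half a sidereal day. It suffices to make $K$ so large that no point can slip between two consecutive satellites. The following elementary calculation records what this classical design achieves.

\begin{theorem}
\label{thm:star}
(\emph{Overhead of the Walker Star}): Fix $N$ and $\omega$, and give all satellites footprint radius $\eta$. As $\eta\to0$, there is
\begin{equation}
K=\frac{\pi\varpi}{\eta v_\perp}+O(1)
\end{equation}
such that the Walker Star revisits $\Sp$ within $\tau_N+2\pi/(K\omega)$, for any phase offsets between its planes. Its overhead is $\pi/2+O(\eta)$.
\end{theorem}

Appendix~\ref{app:star} contains the proof.

\section{Theoretical Analysis}
\label{sec:theory}
We now show that no constellation has a smaller overhead in the limit. The argument takes place on a limit measure, which we construct first.

\subsection{Preliminaries}
\emph{1) Splitting.} Suppose that a constellation revisits $\Reg$ within $\tau$, and let $\tau'>0$. Replace each $g_a$ by the copies $\Phi_{i\tau'}g_a$, $0\le i<\lceil\tau/\tau'\rceil$. The new constellation revisits $\Reg$ within $\tau'$. Its overhead is larger by a factor of at most $1+\tau'/\tau$, and is unchanged if $\tau/\tau'$ is an integer. We may therefore work with a small revisit time.

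\emph{2) The limit measure.} Fix $\tau\le\tau_*$, where $\tau_*>0$ depends only on $\Omega$ and $\varpi$ and is specified in Appendix~\ref{app:bang}. Take a sequence of constellations that revisit $\Reg$ within $\tau$, with bounded overhead and $\max_a\eta_a\to0$. By~\eqref{eq:speed}, the measures $\sum_a2\eta_a\delta_{g_a}$ have bounded mass. Along a subsequence they converge weakly to a finite measure $\mu$ on $\Sigma$. Fix $\epsilon\in(0,\tau)$ and put
\begin{equation}
\nu=\int_{-\epsilon}^{\tau+\epsilon}(\Phi_s)_*\mu\dd s.
\end{equation}
Lemmas~\ref{lem:bang}--\ref{lem:focus} refer to this setting.

\emph{3) Direction measures.} Let $\bm{e}_t(g)$ be the unit normal of the track of $g$ at $\Pi_tg$, taken up to sign. Push the measure $w_t\dd\nu$ forward by $g\mapsto(\Pi_tg,\bm{e}_t(g))$. Discard the part whose projection to $\Sp$ is singular, and disintegrate the rest with respect to area. This gives, for almost every $\bm{p}$, a finite measure $\lambda_{t,\bm{p}}$ on unoriented directions. It records how many swaths of each direction lie over $\bm{p}$ on average.

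\emph{4) Sheets.} A \emph{sheet} is an embedded $C^1$ surface in $\Sigma$ that is tangent to the flow. Locally it is a one-parameter family of tracks. Sheets are locally invariant, so all time shifts of a sheet are covered by its rational time shifts. Among the flow-invariant countable unions of sheets, choose one, $E$, of largest $\mu$-measure. Then $\mu|_{\Sigma\setminus E}$ vanishes on every sheet.

Split $E$ into countably many disjoint Borel subsets of sheets, and let $\mathcal{H}^2$ be surface measure for a fixed metric on $\Sigma$. There is a Borel set $E^+\subset E$ on which $\nu=\vartheta\mathcal{H}^2$ with $0<\vartheta<\infty$, such that $\nu|_{E\setminus E^+}$ is carried by an $\mathcal{H}^2$-null set. For $g\in E^+$, let $j_t(g)$ be the absolute Jacobian of $\Pi_t$ on the sheet of $g$, and put
\begin{equation}
q_t(g)=j_t(g)/\vartheta(g).
\end{equation}
This is the ground area below the sheet per unit of mass. Set $q_t=\infty$ outside $E^+$.

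\emph{5) Standard facts.} Besides the area formula and differentiation of measures, we use the following~\cite{evans,kechris}.
\begin{itemize}
\item[(F1)] If $U+C|\bm{x}|^2$ is convex on a disc, then $U$ has a second-order Taylor expansion almost everywhere. Its Hessian there is the density of the absolutely continuous part of the measure $D^2U$ (Alexandrov).
\item[(F2)] A Lipschitz function on $\mathbb{R}$ agrees with a $C^1$ function outside a set of arbitrarily small measure.
\item[(F3)] A Borel set on which a Borel map is countable-to-one is a countable union of Borel sets on which the map is injective (Lusin--Novikov).
\end{itemize}

\subsection{Overhead Analysis}
The first lemma says that swaths of different directions cannot share the work efficiently.

\begin{lemma}
\label{lem:bang}
(\emph{Local Dichotomy}): For every $t\ge0$ and almost every $\bm{p}\in\Reg$, the measure $\lambda_{t,\bm{p}}$ has an atom of mass at least $1$, or has total mass at least $2$.
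\end{lemma}

Appendix~\ref{app:bang} contains the proof. The next two lemmas identify the atoms.

\begin{lemma}
\label{lem:proj}
(\emph{Projections off the Sheets}): If $\Pi_t$ is injective on a Borel set $Z\subset\Sigma\setminus E$, then $(\Pi_t)_*(\nu|_Z)$ is singular with respect to area.
\end{lemma}

\begin{lemma}
\label{lem:atoms}
(\emph{Origin of the Atoms}): For every $t$ and almost every $\bm{p}$, each atom of $\lambda_{t,\bm{p}}$ has mass $w_t(g)/q_t(g)$ for a single $g\in E^+$ with $\Pi_tg=\bm{p}$.
\end{lemma}

Appendices~\ref{app:proj} and~\ref{app:atoms} contain the proofs. A sheet can thus cover alone only where $q_t\le w_t$. Accordingly, we credit each state with
\begin{equation}
\label{eq:credit}
c_t(g)=\begin{cases}q_t(g),&q_t(g)\le w_t(g),\\ w_t(g)/2,&\text{otherwise}.\end{cases}
\end{equation}

\begin{lemma}
\label{lem:focus}
(\emph{Focusing of Tracks}): For each $g$, the function $t\mapsto c_t(g)$ is periodic. Its mean is at most $\frac2\pi v(g)$, and at most $\frac12v(g)$ if $g\notin E^+$.
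\end{lemma}

Appendix~\ref{app:focus} contains the proof. Together, these lemmas give the main result.

\begin{theorem}
\label{thm:main}
(\emph{Universal Overhead Bound}): Let Assumption 1 hold. Fix a nonempty open $\Reg\subset\Sp$ and numbers $\tau_0,\delta>0$. There is $\eta_0>0$ with the following property. Every constellation with all $\eta_a\le\eta_0$ that revisits $\Reg$ within some $\tau\ge\tau_0$ has
\begin{equation}
\Gamma\ge\frac\pi2-\delta.
\end{equation}
In particular, global revisit requires
\begin{equation}
\label{eq:global}
\tau\sum_a\eta_av(g_a)\ge\pi^2-o(1).
\end{equation}
\end{theorem}

\begin{corollary}
\label{cor:diffuse}
(\emph{Diffuse Constellations}): Fix $\tau>0$, and consider constellations that revisit $\Reg$ within $\tau$, with $\max_a\eta_a\to0$. Suppose that $\sum_a\eta_a\delta_{g_a}/\sum_a\eta_a$ converges weakly to a measure that vanishes on every sheet, for example one with a density on $\Sigma$. Then $\liminf\Gamma\ge2$.
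\end{corollary}

Appendix~\ref{app:main} contains both proofs.

\noindent\textbf{Remark 1.}
\emph{The poles are not the cause of the overhead, since the bound also holds for a tropical region. The cause is that nearby circular orbits intersect, so a family of tracks that is spread out at one place is compressed a quarter of an orbit later. Putting $\varpi=0$ and $\tau=2\pi/\omega$ in~\eqref{eq:global} formally returns the constant of the zone theorem~\cite{jiang}. Our proof needs $\varpi>0$, in Lemma~\ref{lem:atoms} only. There the Coriolis effect prevents two sheets with opposite headings, or with different altitudes, from interleaving their swaths.}

\section{System Optimization}
\label{sec:opt}
We translate the bound into a fleet size, and check that the optimal constellation suits the learning scheme of~\cite{yang}.

\subsection{Problem Formulation}
For one shell of rate $\omega$ and a common footprint radius $\eta$, consider
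\begin{equation}
\mathscr{P}:\quad\text{minimize } n\quad\text{subject to global revisit within }\tau,
\end{equation}
where $n$ is the number of satellites and all initial states are free.

\begin{corollary}
\label{cor:count}
(\emph{Optimal Fleet Size}): Fix $N$. Let $\eta\to0$ and $\tau=\tau_N+o(1)$, and let $K$ be as in Theorem~\ref{thm:star}. Every feasible constellation with inclinations at most $90^\circ$ has
\begin{equation}
n\ge(1-o(1))NK.
\end{equation}
With arbitrary inclinations, $n\ge(1-o(1))NK\,v_\perp/(\omega+\varpi)$.
\end{corollary}

\emph{Proof.} We have $NK=(1+o(1))\pi^2/(\tau\eta v_\perp)$. By~\eqref{eq:speed}, $v\le v_\perp$ when $\iota\le90^\circ$, and $v\le\omega+\varpi$ always. Now apply~\eqref{eq:global}. \hfill$\square$

For any other fixed $\tau$, take the least $N$ with $\tau_N<\tau$. Then $\tau/\tau_N\le1+\varpi\tau/\pi$, so the same comparisons hold up to this additional factor. It is about $1.04$ for a revisit time of half an hour.

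\subsection{Routing Tree}
In~\cite{yang}, two planes are adjacent if at all times they contain a pair of satellites that meets a line-of-sight limit and a Doppler limit. The convergence bound there depends on the diameter of a spanning tree of this graph. Both limits are met when the unit position vectors and the unit inertial velocity vectors of the pair each differ by at most some $\gamma>0$, which is fixed by the altitude and the hardware.

\begin{proposition}
Give plane $i$ of the Walker Star the phase offset $2\pi i/(NK)$. Suppose that $\ell:=\lfloor N(\gamma-2\pi/K)/\pi\rfloor\ge1$. Then the inter-plane graph has a spanning tree of diameter at most $2\lceil\lfloor N/2\rfloor/\ell\rceil$.
\end{proposition}

\emph{Proof.} Take satellites with the same index in planes $i$ and $j$. At all times they differ by a polar rotation through $|i-j|\pi/N$ and an in-plane rotation through at most $2\pi/K$. So the planes are adjacent when $|i-j|\le\ell$. A breadth-first tree rooted at a middle plane has depth at most $\lceil\lfloor N/2\rfloor/\ell\rceil$. \hfill$\square$

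For fixed $\gamma$, this diameter stays bounded as $N$ and $K$ grow.

\section{Numerical Results}
\label{sec:num}
Table~\ref{tab} evaluates the leading terms for $\omega=15\varpi$, an Earth radius of $6371$~km and a swath of $20$~km. The first three rows allow all inclinations. The lower bound rises from $60\%$ to $94\%$ of the Walker Star fleet, and to $100\%$ if retrograde orbits are excluded. The entries are values of the asymptotic formulas. They are neither simulations nor certified bounds at this swath width.

\begin{table}[htbp]
\centering
\caption{Leading-order numbers of satellites for global revisit.}
\label{tab}
\begin{tabular}{lrrr}
\toprule
Revisit time & $12$ h & $2.4$ h & $30$ min\\
\midrule
Area counting & 80 & 398 & 1911\\
Theorem~\ref{thm:main} & 125 & 625 & 3002\\
Corollary~\ref{cor:diffuse} (diffuse orbits) & 159 & 796 & 3823\\
Walker Star ($N=1,5,24$) & 133 & 666 & 3195\\
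\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conc}
For narrow swaths, finitely many circular shells with periods under half a day, and revisit times bounded below, the overhead $\pi/2$ of the Walker Star cannot be reduced by any arrangement of orbits. Several questions remain open. The proof uses compactness and gives no explicit $\eta_0$. It does not reach continuous coverage, where $\tau=0$, and it leaves out eccentric orbits and the Earth's oblateness. We have shown that the bound is attained only at the revisit times $\tau_N$, and we do not know whether retrograde orbits can realize the small saving that Corollary~\ref{cor:count} allows.

\appendices
\section{Proof of Theorem~\ref{thm:star}}
\label{app:star}
Work in the inertial frame and fix a ground point at latitude $\phi$. It lies in one of the planes at times $t^*$ spaced by $\tau_N$. At such a time, some satellite of that plane has along-track offset $x$ with $|x|\le\pi/K$. At time $t^*+s$, with $s=O(1/K)$, the displacement between the two in along-track and cross-track coordinates is
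\[
(x+\omega s,\ \pm\varpi s\cos\phi)+O(K^{-2}).
\]
Take $s=-x\omega/(\omega^2+\varpi^2\cos^2\phi)$, so that $|s|\le\pi/(K\omega)$. The distance is then
\[
\frac{|x|\varpi\cos\phi}{\sqrt{\omega^2+\varpi^2\cos^2\phi}}+O(K^{-2})\le\frac{\pi\varpi}{Kv_\perp}+O(K^{-2}).
\]
This is at most $\eta$ once $K\ge\pi\varpi/(\eta v_\perp)+C$, for a constant $C$ depending on $\omega$ and $\varpi$. Consecutive observations are thus at most $\tau_N+2\pi/(K\omega)$ apart. Finally,
\[
\Gamma=\frac{\tau_N+O(\eta)}{4\pi}\,2NK\eta v_\perp=\frac\pi2+O(\eta).
\]

\section{Proof of Lemma~\ref{lem:bang}}
\label{app:bang}
Shifting all states by $\Phi_t$, we may assume $t=0$. We use a stereographic chart, with metric $\varrho(\bm{x})|\mathrm{d}\bm{x}|$. For a positive definite $2\times2$ matrix $\bm{A}$ and a unit vector $\bm{e}$, put
\[
b(\bm{e})=\frac1{\bm{e}^\T\bm{A}^{-1}\bm{e}},\qquad
\bm{S}_{\bm{A}}(\bm{p})=\int b(\bm{e})\,\bm{e}\bm{e}^\T\dd\lambda_{0,\bm{p}}(\bm{e}).
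\]

\emph{Step 1: If the dichotomy fails at $\bm{p}$, then $\bm{S}_{\bm{A}}(\bm{p})\prec\bm{A}$ for some rational $\bm{A}$.} Add a positive multiple of the uniform measure to $\lambda_{0,\bm{p}}$, to obtain a measure $\lambda'$ of mass $2$ whose atoms are all less than $1$. By compactness, there are $c,d\in(0,1)$ such that $\lambda'\{|\bm{e}\cdot\bm{u}|\le d\}\le1-c$ for every unit vector $\bm{u}$.

Let $\bm{L}\in SL_2(\mathbb{R})$ have norm $s$ and top right singular vector $\bm{u}$. Then $|\bm{L}\bm{e}|\ge\max\{1/s,\,s|\bm{e}\cdot\bm{u}|\}$, so
\[
\int\log|\bm{L}\bm{e}|\dd\lambda'\ge2c\log s-O(1).
\]
Hence the integral has a minimizer $\bm{L}$. Differentiating along $\exp(r\bm{X})\bm{L}$, for traceless symmetric $\bm{X}$, shows that
\[
\int\frac{(\bm{L}\bm{e})(\bm{L}\bm{e})^\T}{|\bm{L}\bm{e}|^2}\dd\lambda'
\]
is a multiple of the identity. Its trace is $2$, so it equals $\bm{I}$. With $\bm{A}=(\bm{L}^\T\bm{L})^{-1}$, this reads $\int b\,\bm{e}\bm{e}^\T\dd\lambda'=\bm{A}$. Removing the uniform part gives $\bm{S}_{\bm{A}}(\bm{p})\prec\bm{A}$, which persists for nearby rational $\bm{A}$.

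It remains to show that, for fixed $\bm{A}$, the inequality $\bm{S}_{\bm{A}}(\bm{p})\prec\bm{A}$ fails at almost every $\bm{p}\in\Reg$.

\emph{Step 2: A semiconvex potential.} Let $y_g(\bm{x})$ be the signed spherical distance from $\bm{x}$ to a short piece of the track of $g$ around $\Pi_0g$. By compactness of $\Sigma$, there is $r_0>0$ such that $y_g(\bm{x})$ is jointly smooth for $\bm{x}$ within $r_0$ of $\Pi_0g$. We choose $\tau_*$ so that no satellite moves farther than $r_0/2$ in time $2\tau_*$. Put
\[
\tilde y_g=b\big(\nabla y_g/|\nabla y_g|\big)\,y_g,
\]
and note that $|\nabla y_g|=\varrho$.

Call $\{\Pi_sg:0\le s\le\tau\}$ the \emph{arc} of $g$. Let $B$ be a small disc with rational center and radius. Choose a continuous $\chi:\Sigma\to[0,1]$ that is $1$ if the arc meets $2B$ and $0$ if it misses $3B$. Define on $B$
\[
U(\bm{x})=\int\chi(g)|\tilde y_g(\bm{x})|\dd\mu(g),\qquad W=\int\chi\dd\mu.
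\]
Define $U_k$ and $W_k$ in the same way from the $k$th measure $\sum_a2\eta_a\delta_{g_a}$ of the sequence. Then $U_k\to U$ uniformly and $W_k\to W$. For all small $B$ near a given point, the functions $\tilde y_g$ with $\chi(g)>0$ have $C^2$ norm at most some $C_1$ that does not depend on $B$. Thus $U+C_1W|\bm{x}|^2/2$ is convex.

On the track, $\nabla\tilde y_g=b(\bm{e})\varrho\bm{e}$, where $\bm{e}$ is the unit normal. So $D^2|\tilde y_g|$ is the sum of a bounded term, at most $C_1\bm{I}$, and of $2b(\bm{e})\bm{e}\bm{e}^\T$ times spherical length on the track. If $B$ is small and $\chi(g)>0$, the part of this track in $B$ has time parameter in $[-\epsilon,\tau+\epsilon]$. The length element is $w_s\dd s$. Integrating over $g$ and using (F1), we get
\begin{equation}
\label{eq:hess}
D^2U(\bm{p})\preceq2\varrho(\bm{p})^2\bm{S}_{\bm{A}}(\bm{p})+C_1W\bm{I}
\end{equation}
for almost every $\bm{p}\in B$.

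Each arc has zero area. By Fubini's theorem, the arcs through $\bm{p}$ form a $\mu$-null set for almost every $\bm{p}$. For such $\bm{p}$, $W\to0$ as $B$ shrinks to $\bm{p}$.

\emph{Step 3: Flipping a sign.} Fix $\bm{p}\in\Reg$ outside the countably many null sets of Step~2, and write $\varrho=\varrho(\bm{p})$. Suppose that $\bm{S}_{\bm{A}}(\bm{p})\preceq(1-2\kappa)\bm{A}$ for some $\kappa\in(0,1/2)$. Choose $B$ with $\bm{p}\in B\subset\Reg$ and $C_1W\bm{I}\prec\kappa\varrho^2\bm{A}$. By~\eqref{eq:hess}, $D^2U(\bm{p})\preceq(2-3\kappa)\varrho^2\bm{A}$.

Let $Q$ be the quadratic that agrees with $U$ to first order at $\bm{p}$ and has Hessian $(2-2\kappa)\varrho^2\bm{A}$. Then $U-Q$ has a strict local maximum at $\bm{p}$. Hence $U_k-Q$ attains its maximum over a fixed small disc around $\bm{p}$ at points $\bm{x}_k\to\bm{p}$.

Write $\tilde y_a=\tilde y_{g_a}$, and choose signs $s_a$ with $s_a\tilde y_a(\bm{x}_k)=|\tilde y_a(\bm{x}_k)|$. The smooth function
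\[
F=\sum_a2\eta_a\chi(g_a)s_a\tilde y_a-Q
\]
is at most $U_k-Q$, with equality at $\bm{x}_k$. So $\nabla F(\bm{x}_k)=0$. For large $k$ we also have $D^2F\succeq-\bm{H}$ on $B$, where $\bm{H}=(2-\kappa)\varrho^2\bm{A}$.

Some satellite $a$ observes $\bm{x}_k$ during $[0,\tau]$. For large $k$ it has $\chi(g_a)=1$. With $\bm{e}$ the direction of $\nabla y_{g_a}(\bm{x}_k)$,
\[
|\tilde y_a(\bm{x}_k)|\le b(\bm{e})\eta_a,\qquad\bm{\xi}:=\nabla\tilde y_a(\bm{x}_k)=b(\bm{e})\varrho\bm{e}+o(1).
\]
Flipping the sign $s_a$ gives $F-4\eta_as_a\tilde y_a\le U_k-Q\le F(\bm{x}_k)$ on the small disc. Evaluate this at $\bm{x}_k-4\eta_as_a\bm{H}^{-1}\bm{\xi}$. With $\alpha=\bm{\xi}^\T\bm{H}^{-1}\bm{\xi}$, Taylor's formula yields
\[
-8\eta_a^2\alpha-4\eta_a|\tilde y_a(\bm{x}_k)|+16\eta_a^2\alpha\le O(\eta_a^3).
\]
Therefore $2\alpha\le b(\bm{e})+o(1)$. On the other hand, the definition of $b$ gives $\alpha=b(\bm{e})/(2-\kappa)+o(1)$. Since $b$ is bounded away from zero, this is a contradiction.

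\section{Proof of Lemma~\ref{lem:proj}}
\label{app:proj}
Again we may assume $t=0$.

\emph{Step 1: Local coordinates.} Since $\omega>\varpi$, position and heading are local coordinates on $\Sigma$. So $\Sigma$ is covered by finitely many flow boxes in which the tracks are graphs $y=Y_g(\sigma)$ in a ground chart $(\sigma,y)$. Here $\sigma$ runs over a compact interval, and in this appendix $g,h$ denote track labels in a compact disc of $\mathbb{R}^2$. The graphs solve a smooth second-order equation, and $g\mapsto(Y_g(\sigma),Y_g'(\sigma))$ is a diffeomorphism for each $\sigma$. Thus there is $C\ge1$ such that $D=Y_h-Y_g$ satisfies
\begin{equation}
\label{eq:trans}
\begin{gathered}
C^{-1}|h-g|\le|D|+|D'|\le C|h-g|,\\
|D''|\le C|h-g|.
\end{gathered}
\end{equation}

During $[-\epsilon,\tau+\epsilon]$, a state passes through the box a bounded number of times. Record the label of each pass and integrate against $\mu|_{\Sigma\setminus E}$. This gives a finite measure $m$ on labels. It vanishes on $C^1$ curves, because $\mu|_{\Sigma\setminus E}$ vanishes on sheets and their time shifts. In the box, $\nu|_{\Sigma\setminus E}$ is at most a constant times $\mathrm{d}\sigma\otimes m$.

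Let $P(\sigma,g)=(\sigma,Y_g(\sigma))$, and suppose that the lemma fails. Then, in some box, $P_*((\mathrm{d}\sigma\otimes m)|_Z)$ has a nonzero absolutely continuous part. Since $P$ is injective on $Z$, we may shrink $Z$ to a compact set of positive measure for which this image is absolutely continuous, with density at least some $c>0$ on $P(Z)$.

Write $Z_\sigma=\{g:(\sigma,g)\in Z\}$. For almost every $\sigma$, the image of $m|_{Z_\sigma}$ under $g\mapsto Y_g(\sigma)$ is absolutely continuous, with density at least $c$ on the image of $Z_\sigma$. Call these $\sigma$ \emph{regular}. Define the strip
\[
T(\sigma,g,\varepsilon)=\{h:|Y_h(\sigma)-Y_g(\sigma)|\le\varepsilon\},
\]
and let $B(g,r)$ be the closed disc of radius $r$ around $g$.

\emph{Step 2: Strip bounds.} Let $\sigma$ be regular. By differentiation of measures on the line, $\sup_\varepsilon m(T(\sigma,g,\varepsilon))/\varepsilon$ is finite for $m$-almost every $g\in Z_\sigma$. Moreover, the sets $\{h:0<\operatorname{dist}(h,Z_\sigma)\le1/i\}$ decrease to the empty set. So the densities of their projected $m$-masses decrease to zero almost everywhere.

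Fix $0<\kappa<c/(96C^2)$. By these two facts, there are $M,r_1,\varepsilon_1>0$ and a compact $Z'\subset Z$ of positive measure such that, for all $(\sigma,g)\in Z'$,
\begin{align}
m(T(\sigma,g,\varepsilon))&\le M\varepsilon\quad(\varepsilon>0),\label{eq:max}\\
m\big(T(\sigma,g,\varepsilon)\cap B(g,r_1)\setminus Z_\sigma\big)&\le\kappa\varepsilon\quad(\varepsilon\le\varepsilon_1).\label{eq:iso}
\end{align}

\emph{Step 3: Few nearby tracks cross a given one.} For $r\le r_1$ and a set $J$, let $X(g,r,J)$ consist of the labels $h$ with $0<|h-g|\le r$ such that $Y_h=Y_g$ somewhere on $J$. If $J$ is an interval whose closure contains $\sigma$, then~\eqref{eq:trans} gives
\begin{equation}
\label{eq:cross}
X(g,r,J)\subset T(\sigma,g,Cr|J|).
\end{equation}
Let $G_g=\{\sigma:(\sigma,g)\in Z'\}$. Take $\sigma^*\in G_g$ in the interior of the interval, and $J^*=[\sigma^*-\beta,\sigma^*+\beta]$ with $\beta$ small.

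Each component of $J^*\setminus G_g$ has an endpoint in $G_g$. By~\eqref{eq:max} and~\eqref{eq:cross},
\[
m(X(g,r,J^*\setminus G_g))\le CMr|J^*\setminus G_g|.
\]
To count crossings in $G_g$, fix $\rho>0$ and cut $J^*$ into very short intervals. Let $J$ be one of them that contains a point $\sigma\in G_g$. The inverse of $P$ is uniformly continuous on $P(Z)$. So if the intervals are short enough, every $h\in Z_\sigma\cap T(\sigma,g,Cr|J|)$ lies in $B(g,\rho)$. By~\eqref{eq:iso} and~\eqref{eq:cross},
\[
m(X(g,r,J)\setminus B(g,\rho))\le C\kappa r|J|.
\]
Summing over $J$ and letting $\rho\to0$ gives $m(X(g,r,J^*\cap G_g))\le2C\kappa r\beta$.

For almost every $(\sigma^*,g)\in Z'$, $\sigma^*$ is a density point of $G_g$, so $M|J^*\setminus G_g|\le\kappa\beta$ for all small $\beta$. By Fubini's theorem, there are a regular $\sigma^*$, a number $\beta_0>0$ and a compact set $V\subset Z_{\sigma^*}$ with $m(V)>0$ such that
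\begin{equation}
\label{eq:cone}
m(X(g,r,J^*))\le3C\kappa r\beta
\end{equation}
for all $g\in V$, $r\le r_1$ and $\beta\le\beta_0$.

\emph{Step 4: Two cones cover a strip.} This is the classical covering argument from~\cite[Ch.~15]{mattila}. Use the coordinates $(y_g,z_g)=(Y_g(\sigma^*),Y_g'(\sigma^*))$. Shrinking $V$ and $\beta_0$, assume that $z$ varies by at most $r_1/(4C)$ on $V$, and that $C^2\beta_0<1/2$. If $h\ne g$ and $|y_h-y_g|\le\beta|z_h-z_g|/2$, then~\eqref{eq:trans} shows that $D$ changes sign on $J^*$, and
\begin{equation}
\label{eq:incl}
h\in X(g,2C|z_h-z_g|,J^*).
\end{equation}
For $g\in V$, put
\[
H_\beta(g)=\max\big\{|z_h-z_g|:h\in V,\ |y_h-y_g|\le\tfrac\beta8|z_h-z_g|\big\}.
\]
On the set $\{H_\beta=0\}$, $z$ is a Lipschitz function of $y$. This set is $m$-null by (F2), because $m$ vanishes on $C^1$ curves and $m|_V$ has an absolutely continuous $y$-projection. As $y$ is injective on $Z_{\sigma^*}$, that projection has density at least $c$ on $y(V)$. We can therefore fix $g\in V$ with $H_\beta(g)>0$ for all $\beta$, and
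\begin{equation}
\label{eq:dens}
\liminf_{\varepsilon\to0}\,m(V\cap T(\sigma^*,g,\varepsilon))/\varepsilon\ge2c.
\end{equation}

Let $g^*$ attain $H=H_\beta(g)$, and put $\varepsilon=\beta H/8$. Take $h\in V\cap T(\sigma^*,g,\varepsilon)$. Maximality of $H$ gives $|z_h-z_g|\le H$. Hence, for both $g'\in\{g,g^*\}$,
\[
|y_h-y_{g'}|\le\beta H/4,\qquad|z_h-z_{g'}|\le2H.
\]
For at least one of them, $|z_h-z_{g'}|\ge H/2$. By~\eqref{eq:incl}, $h\in X(g',4CH,J^*)$ for that $g'$. Now~\eqref{eq:cone} gives
\[
m(V\cap T(\sigma^*,g,\varepsilon))\le24C^2\kappa\beta H=192C^2\kappa\varepsilon.
\]
As $\beta\to0$, this contradicts~\eqref{eq:dens} and the choice of $\kappa$.

\section{Proof of Lemma~\ref{lem:atoms}}
\label{app:atoms}
The measure $\lambda_{t,\bm{p}}$ is the sum of contributions from $\Sigma\setminus E$, from $E\setminus E^+$ and from $E^+$.

Over a ground point, only $2|\Omega|$ states share a given unoriented direction. So an atom of the first contribution comes from an atom of the disintegration of $\nu|_{\Sigma\setminus E}$ under $\Pi_t$. Such atoms form a Borel set on which $\Pi_t$ is countable-to-one. By (F3) and Lemma~\ref{lem:proj}, they occur only over a null set.

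The second contribution vanishes, because $\Pi_t$ maps $\mathcal{H}^2$-null sets to null sets.

By the area formula, the points of $E^+$ with $j_t=0$ also map to a null set. The same formula shows that the third contribution consists of a mass $w_t(g)/q_t(g)$ at $\bm{e}_t(g)$ for each remaining $g\in E^+$ over $\bm{p}$. It remains to show that, for almost every $\bm{p}$, these points have different directions.

Near a point with $j_t\ne0$, the image of a sheet under $\Phi_t$ is the graph of a $C^1$ velocity field on the ground, whose integral curves are tracks. Countably many such fields suffice. Take two of them, and consider the set where they are parallel but not equal. Two $C^1$ functions have equal gradients almost everywhere on the set where they agree. Applied to the heading angles, this shows that the two tracks have the same geodesic curvature vector at almost every point of that set.

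Let $\bm{u}$ be the common unit tangent, and let the velocity be $s\bm{u}$, where $s$ has either sign. In the rotating frame, the tangential acceleration is the tangential part of
\[
-2\varpi\,\bm{k}\times s\bm{u}-\varpi^2\,\bm{k}\times(\bm{k}\times\bm{p}).
\]
Take its component along $\bm{p}\times\bm{u}$ and divide by $s^2$. With $\zeta=\varpi(\bm{k}\times\bm{p})\cdot\bm{u}$, the curvature is
\[
-\varpi\sin\phi\,\Big(\frac2s+\frac\zeta{s^2}\Big).
\]
For $s\ne s'$, the two curvatures differ by
\[
-\varpi\sin\phi\,\Big(\frac1s-\frac1{s'}\Big)\Big(2+\frac\zeta s+\frac\zeta{s'}\Big).
\]
By~\eqref{eq:speed} and Assumption 1, $|s|,|s'|>\varpi\ge|\zeta|$. So the difference vanishes only on the equator, and the set in question is null.

\section{Proof of Lemma~\ref{lem:focus}}
\label{app:focus}
The speed $w_t$ has period $2\pi/\omega$. Outside $E^+$ we have $c_t=w_t/2\le v/2$, and $1/2<2/\pi$.

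Let $g\in E^+$. The Earth's rotation is an isometry, so $j_t$ can be computed in the inertial frame. Let $\bm{p}(t)$ and $\bm{u}(t)$ be the inertial position and unit velocity, and let $\bm{n}=\bm{p}\times\bm{u}$ be the orbit normal. A tangent vector to $\Sigma$ is an infinitesimal rotation $\bm{\xi}$ of the initial frame. It displaces $\bm{p}(t)$ by $\bm{\xi}\times\bm{p}(t)$, whose components along $\bm{u}(t)$ and $\bm{n}$ are
\[
\bm{\xi}\cdot\bm{n}\qquad\text{and}\qquad-\bm{\xi}\cdot\bm{u}(t).
\]
The first is constant, and the second is a linear combination of $\cos\omega t$ and $\sin\omega t$. The determinant of two such displacements is therefore also such a combination. Hence
\[
q_t(g)=a\,v(g)\,|\sin(\omega t-\theta)|
\]
for some $a\ge0$ and $\theta$ that depend on $g$.

By~\eqref{eq:credit}, $c_t\le q_t$ always. If $a\le1$, the mean of $c_t$ is thus at most $2v/\pi$. If $a>1$, we also use that $c_t\le v/2$ whenever $q_t>v$. With $\psi=\arcsin(1/a)$, the mean of $c_t/v$ is at most
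\[
\frac2\pi\Big[a(1-\cos\psi)+\frac12\Big(\frac\pi2-\psi\Big)\Big]
=\frac2\pi\Big[\tan\frac\psi2-\frac\psi2+\frac\pi4\Big].
\]
The last bracket increases with $\psi$ and equals $1$ at $\psi=\pi/2$.

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:diffuse}}
\label{app:main}
We start in the setting of Section~\ref{sec:theory}. Fix $t\ge0$, and let $G_t=\{g:q_t(g)\le w_t(g)\}\subset E^+$. The area formula gives
\[
|\Pi_t(G_t)|\le\int_{G_t}j_t\dd\mathcal{H}^2=\int_{G_t}q_t\dd\nu.
\]
At almost every point of $\Reg\setminus\Pi_t(G_t)$, all atoms of $\lambda_{t,\bm{p}}$ are less than $1$, by Lemma~\ref{lem:atoms}. By Lemma~\ref{lem:bang}, the total mass there is at least $2$. All of it comes from states outside $G_t$, so
\[
2\,|\Reg\setminus\Pi_t(G_t)|\le\int_{\Sigma\setminus G_t}w_t\dd\nu.
\]
Together these give $|\Reg|\le\int c_t\dd\nu$.

Average this over $t\in[0,T]$, let $T\to\infty$, and apply Lemma~\ref{lem:focus} with dominated convergence. Both $v$ and $E$ are flow-invariant, so
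\[
|\Reg|\le(\tau+2\epsilon)\Big[\frac2\pi\int_Ev\dd\mu+\frac12\int_{\Sigma\setminus E}v\dd\mu\Big].
\]
Neither $\mu$ nor $E$ depends on $\epsilon$, so we may let $\epsilon\to0$. The overheads converge to $\tau\int v\dd\mu/|\Reg|$. This limit is therefore at least $\pi/2$, and at least $2$ if $\mu(E)=0$.

Suppose now that Theorem~\ref{thm:main} fails. Then there are constellations with $\max_a\eta_a\to0$, revisit times at least $\tau_0$, and overheads below $\pi/2-\delta$. Split them to a fixed revisit time $\tau'\le\tau_*$ with
\[
(1+\tau'/\tau_0)(\pi/2-\delta)<\pi/2.
\]
The resulting sequence contradicts the bound just proved.

For Corollary~\ref{cor:diffuse}, it suffices to consider subsequences with bounded overhead. Split $\tau$ into equal parts of length at most $\tau_*$, which leaves the overhead unchanged. Any limit $\mu$ is then a multiple of a finite sum of time shifts of the assumed limit. It vanishes on all sheets, so $\mu(E)=0$.

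\end{document}
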